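# Online Set Cover with Set Requests: Competitive Ratios Independent of the Number of Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online set cover with set requests, each of $m$ facilities has a cost and a capacity and provides a subset of $n$ resources. Each arriving request is a set of at most $r$ resources that must be covered by open facilities. The algorithm is given a bound $\mathbf C$ on the cost of a solution that respects the capacities. We give a randomized polynomial-time algorithm whose expected cost against an oblivious adversary is $O(\log m\log n)\,\mathbf C$, and which never exceeds a capacity by more than a factor of $O(\log m\log r)$. Neither bound depends on the number of requests, which answers a question of Bhawalkar, Gollapudi and Panigrahi. For polynomially related $m,n,r$, both bounds are optimal among polynomial-time algorithms unless NP = RP. We also study algorithms with unlimited running time. For $m,n,r=N^{\Theta(1)}$ and a cost ratio $\alpha$ with $\log^3N\le\alpha\le2^{\sqrt{\log N}}$, the best possible capacity violation is $\Theta(\log^2N/\log\alpha)$.

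**Keywords and phrases** Online Algorithms, Set Cover, Hard Capacities, Randomized Rounding

## 1 Introduction

Many allocation tasks in cloud computing, crowd sourcing and facility planning share two features: demand is revealed over time, and a single task needs several resources at once. Bhawalkar, Gollapudi and Panigrahi [7] modeled such tasks by a capacitated extension of online set cover [1] in which every arrival is a set of elements. The guarantees of their algorithm weaken as the number of arrivals grows, and they asked whether this is necessary. We show that it is not.

We use the notation of [7]. There is a set $U$ of $n\ge2$ *resources*, and there are $m\ge2$ *facilities*. Facility $j$ provides the resources in $S_j\subseteq U$, and has a cost $c_j\ge0$ and a positive integer capacity $t_j$. These are known offline. Nonempty *requests* $R_1,\dots,R_k\subseteq U$ arrive online. When $R_i$ arrives, the algorithm may open facilities, and must irrevocably assign $R_i$ to a set $T_i$ of open facilities with $R_i\subseteq\bigcup_{j\in T_i}S_j$. The *congestion* of facility $j$ is $|\{i:j\in T_i\}|/t_j$. This is the Cover-SetReq problem. We write $r=\max(2,\max_i|R_i|)\le n$, and $\log$ denotes the binary logarithm.

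As in [7], the offline input includes a number $\mathbf C$, with the promise that some solution has cost at most $\mathbf C$ and congestion at most 1 on every facility. (Appendix A shows that this information cannot be dropped.) An algorithm has competitive ratio $(\alpha,\beta)$ if its expected cost is at most $\alpha\mathbf C$ and its expected maximum congestion is at most $\beta$. Throughout, the request sequence is chosen independently of the algorithm's random bits.

Two algorithms for this problem are known to us. The first, from [7], has
$$\alpha=O(\log(mn)\log(kmn)),\qquad \beta=O(\log n\,(\log m+\log\log n)\log(kmn)).$$
The second, due to Buchbinder, Chen, Gupta, Nagarajan and Naor [8], has $\alpha,\beta=O(\log^2m\log(kmn))$. Related work on scheduling with startup costs [3, 5, 13] assigns each job to a single machine, and its ratios also grow with the number of jobs. Our main result is the following.

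▶ **Theorem 1.** *The* Cover-SetReq *problem has a randomized polynomial-time online algorithm with $\alpha=O(\log m\log n)$ and $\beta=O(\log m\log r)$. The congestion bound holds with probability 1, and the algorithm needs to know neither $k$ nor $r$.*

Besides removing $k$, this improves the congestion from $O(\log^3m)$ to $O(\log^2m)$ when all parameters are polynomially related. The lower bound on congestion noted in [7] is only $\Omega(\log m)$. We raise it to match Theorem 1.

▶ **Theorem 2.** *Suppose that* NP ≠ RP. *Then no randomized polynomial-time online algorithm has $\beta=o(\log m\log r)$, regardless of its cost, and none has $\alpha=o(\log m\log n)$, regardless of its congestion. Both statements hold on instances where $m,n,r$ are polynomially related.*

The statement about cost is due to Korman [14], and we include its short proof because it uses the same set system. (Levin [15] recently proved an unconditional version, up to doubly logarithmic factors, in the model where the set system is revealed online.)

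The complexity assumption raises the question of what unlimited computation can achieve. It allows cost to be traded for congestion.

▶ **Theorem 3.** *For every integer $1\le s\le n$, there is a randomized online algorithm, not restricted to polynomial time, with $\alpha=O(s\log m\log n)$ and $\beta=O\big(\log m\,(1+\frac{\log r}{\log(2s)})\big)$.*

▶ **Theorem 4.** *Let $N$ be sufficiently large and let $\log N\le\alpha\le2^{\sqrt{\log N}}$. There are instances with $m,n,r=N^{\Theta(1)}$ on which every randomized online algorithm with cost ratio $\alpha$ has $\beta=\Omega(\log^2N/\log\alpha)$, regardless of its running time.*

When also $\alpha\ge\log^3N$, Theorem 3 with $s=\Theta(\alpha/\log^2N)$ matches Theorem 4.

**Our Techniques.** Like [1, 7], we maintain a fractional solution and round it online. The fractional algorithm solves one LP per request and uses the dual solution for a multiplicative update. The LP is a piecewise linear relative of the regularized programs of Buchbinder, Chen and Naor [9], combined with the exponential load prices of Aspnes *et al.* [2]. It loses only $O(\log m)$ in each objective.

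The rounding starts as in [3, 7]: facilities are opened at random, and their fractional assignments are scaled up accordingly. Earlier analyses take a union bound over all requests, which introduces $\log k$. We oversample by only $O(\log n)$, and accept that a requested resource is missed with probability $1/\mathrm{poly}(n)$. A missed resource is spread over all open facilities that provide it, in proportion to their capacities.

The main step is to show that these facilities have enough capacity, *at all times simultaneously*, to charge the misses to the fractional cost. For cheap facilities, a small offline purchase ensures this. For expensive ones, it suffices to check a bounded number of moments. Grouping requests by the growth of the fractional solution was used for a similar purpose, without capacities, by Azar, Chiplunkar, Kutten and Touitou [4]. If the misses nevertheless accumulate, a single purchase of cost $\mathrm{poly}(n)\,\mathbf C$ handles the rest of the input.

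Both lower bounds use the halving adversary of Azar, Naor and Rom [6]. Theorem 4 also uses complementary sets in the style of Lund and Yannakakis [17], and a hidden low-degree polynomial that is list decoded along lines. The latter idea appears in the lower bound of Hoppenworth, Long, Mahabadi and Tarnawski [12] for online directed Steiner network. It is used there to force cost, whereas we use it to force load onto free facilities.

**Roadmap.** Section 2 describes one algorithm that yields both Theorem 1 and Theorem 3. Sections 3 and 4 analyze its fractional and rounding phases. Section 5 proves the lower bounds.

## 2 Description of the Algorithm

The algorithm has two versions, which differ mainly in a polytope $P_i$ of fractional covers of $R_i$.

- In the *efficient version* (Theorem 1), $s=1$, and $P_i$ consists of the vectors $y$ with entries in $[0,1]$ such that $\sum_{j:u\in S_j}y_j\ge1$ for all $u\in R_i$.
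- In the *exhaustive version* (Theorem 3), $s$ is the given parameter, and $P_i$ is the convex hull of the indicator vectors of the covers of $R_i$.

Let OPT be the promised solution. It opens a set $F^*$ of facilities and assigns $R_i$ to $T_i^*\subseteq F^*$. In both versions, $P_i$ contains the indicator vector of $T_i^*$.

**The Offline Pre-processing Phase.** We remove the facilities that cost more than $\mathbf C$, since OPT does not use them. From now on $m$ serves only as an upper bound on the number of facilities, and we round it up to a power of two. We replace $c_j$ by $\max(c_j/\mathbf C,1/m)$, reading $0/0$ as $0$. Then
$$\frac1m\le c_j\le1,\qquad\sum_{j\in F^*}c_j\le2,$$
and the original cost of any solution is at most $\mathbf C$ times its new cost. We set
$$\Gamma=32\log m,\qquad L=128\lceil\log n\rceil,$$
and let $\epsilon$ be the largest power of two that is at most $1/(m\sum_jt_j)$. Every request uses at least one unit of capacity in OPT, so $mk\epsilon\le1$.

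**Online Updates to the Fractional Solution.** Each facility has an *allowance* $a_j$, initially $1/m$, and a *multiplier* $b_j$, initially 1. They are updated by Algorithm 1, which is deterministic and does not look at the rounding.

---
**Algorithm 1** The Fractional Update for Request $R_i$

1. Set $p_j=c_jb_j/(2t_j)$ and solve the LP
$$\text{minimize }\sum_j(p_jy_{ij}+c_je_j)\quad\text{subject to}\quad y_i\in P_i,\quad y_{ij}\le a_j+e_j,\quad e_j\ge0\quad\forall j.$$
2. Let $c_j\lambda_j\ge0$ be the value, in an optimal dual solution, of the variable for the constraint $y_{ij}\le a_j+e_j$.
3. Replace $a_j$ by $a_j+e_j+\lambda_ja_j$ and $b_j$ by $b_j\big(1+\frac{y_{ij}}{2t_j}\big)$. Round both up to multiples of $\epsilon$.

---

Let $x_j^{(i)}$ be the value of $a_j+2(b_j-1)$ after this update. It is a multiple of $\epsilon$, it is non-decreasing in $i$, and $x_j^{(0)}=1/m$.

**Definition of the Prefixes.** The *unit price* of facility $j$ is $\rho_j=c_j/t_j$. The facility is *cheap* if $c_j\le1/n$, and *expensive* otherwise. For each resource $u$, we list the facilities that provide $u$ in non-decreasing order of unit price, and define two sets.

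- The *short prefix* $Q_u$ is the shortest prefix of the sublist of cheap facilities that has total cost at least $1/n$.
- The *long prefix* $Q_u^+$ is the shortest prefix of the whole list that has total cost at least $sn^2$.

If a list does not reach the required cost, the prefix is that entire list. The short prefixes together cost at most 2, and we open them before the first request. The long prefixes together cost at most $n(sn^2+1)\le2sn^3$.

**Online Randomized Rounding.** Each facility draws an independent uniform threshold $\theta_j\in\{\epsilon,2\epsilon,\dots,1\}$. It is *selected at time $i$* if $\theta_j\le sLx_j^{(i)}$, which has probability $\min(1,sLx_j^{(i)})$. The rounding starts in *normal mode*, and may switch once, permanently, to *fallback mode*.

For request $R_i$, each facility is either *firm* or *light*, and has a value $z_{ij}$.

- In normal mode, facility $j$ is firm if it lies in a short prefix or if $sLx_j^{(i)}\ge1$. We set $z_{ij}=4y_{ij}/(Lx_j^{(i)})$ if $j$ is light and selected at time $i$, and $z_{ij}=0$ otherwise.
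- In fallback mode, the firm facilities are the open ones, and all $z_{ij}$ are zero.

In both modes, a resource $u\in R_i$ is *light* if
$$\sum_{j\text{ light}:\,u\in S_j}y_{ij}\ge\frac1{2s},\tag{1}$$
and *firm* otherwise. A light resource is *missed* if $\sum_{j:u\in S_j}z_{ij}<1$. Let $M_i$ be the set of missed resources, and let $K_{iu}$ be the total capacity of the open facilities that provide $u$.

Algorithm 2 keeps a counter $D$, initially 0, and a number $\psi_j$ for each facility, initially 1. Let $H_\ell$ denote the $\ell$-th harmonic number. We set $\gamma_i=2H_{|R_i|}$ in the efficient version, and $\gamma_i=2\lceil\log(2|R_i|)/\log(2s)\rceil$ in the exhaustive version.

---
**Algorithm 2** Serving Request $R_i$ Integrally

*Opening facilities (normal mode only):*

1. Open every facility that is selected at time $i$.
2. Add $\sum_{u\in M_i}1/K_{iu}$ to $D$, where $1/0=\infty$. If now $D>1/n$, open all long prefixes, switch to fallback mode, and recompute the definitions above for $R_i$.

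*Assigning the request (both modes):*

3. Set $g_{ij}=\sum_{u\in M_i\cap S_j}t_j/K_{iu}$ for open $j$, and $g_{ij}=0$ otherwise. Set
$$v_{ij}=\gamma_iy_{ij}+H_n(z_{ij}+g_{ij}).$$
4. Divide each $\psi_j$ by $1+v_{ij}/t_j$. Then give facility $j$ the weight $w_j=\psi_j/t_j$.
5. Cover the light resources by open facilities, using the weighted greedy set cover algorithm. Separately, cover the firm resources by open facilities, greedily in the efficient version and with minimum weight in the exhaustive version. Let $T_i$ be the union of the two covers.
6. Assign $R_i$ to $T_i$, and multiply $\psi_j$ by $1+1/t_j$ for each $j\in T_i$.

---

In either mode, all firm facilities are open when step 3 begins.

## 3 Analysis of the Fractional Algorithm

We track both objectives with the potential
$$\Phi=\sum_jc_j(a_j+b_j-1),$$
which is initially at most 1. Write $\lambda_{ij}$ and $p_{ij}$ for the values of $\lambda_j$ and $p_j$ computed for request $R_i$. We begin by bounding the dual variables.

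▶ **Lemma 5.** *For every facility $j$, we have $\sum_i\lambda_{ij}\le\log(2m)$.*

**Proof.** The dual constraint of the variable $e_j$ gives $\lambda_{ij}\le1$. Since $c_j>0$, primal optimality gives $a_j+e_j=\max(a_j,y_{ij})$.

We claim that $a_j\le2$ at all times. If $a_j\le1$ before an update, its new value is at most $1+1$, and rounding up preserves this bound. If $a_j>1$, then $y_{ij}<a_j$. In that case $e_j=0$ and, by complementary slackness, $\lambda_{ij}=0$, so $a_j$ does not change.

Each update multiplies $a_j$ by at least $1+\lambda_{ij}\ge2^{\lambda_{ij}}$. The lemma follows because $a_j$ starts at $1/m$. ◀

**Increase in Potential for a Single Request.** LP duality compares one update with the cover used by OPT.

▶ **Lemma 6.** *Request $R_i$ increases $\Phi$ by at most $\sum_{j\in T_i^*}(p_{ij}+c_j\lambda_{ij})+2m\epsilon$.*

**Proof.** Let $V$ be the optimal value of the LP, and let $a_j$ denote the allowance before the update. Before rounding, the increase in $\Phi$ is
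$$\sum_j\big(c_je_j+c_j\lambda_{ij}a_j+p_{ij}y_{ij}\big)=V+\sum_jc_j\lambda_{ij}a_j.$$
By strong duality,
$$V=\min_{y'\in P_i,\ e'\ge0}\ \sum_j\Big(p_{ij}y'_j+c_je'_j+c_j\lambda_{ij}(y'_j-a_j-e'_j)\Big).$$
Taking $e'=0$ and $y'$ equal to the indicator vector of $T_i^*$ shows that the increase is at most $\sum_{j\in T_i^*}(p_{ij}+c_j\lambda_{ij})$. Rounding adds at most $2m\epsilon$. ◀

**Total Increase in Potential.** We now sum over the requests, using the capacity constraints of OPT.

▶ **Lemma 7.** *After the last request, $\Phi\le\Gamma/2$.*

**Proof.** Let $\Phi$ and $b_j$ denote final values. A facility $j\in F^*$ lies in at most $t_j$ of the sets $T_i^*$, and $p_{ij}\le c_jb_j/(2t_j)$. Hence
$$\sum_i\sum_{j\in T_i^*}p_{ij}\le\frac12\sum_{j\in F^*}c_jb_j\le\frac\Phi2+1.$$
By Lemma 5, $\sum_i\sum_{j\in T_i^*}c_j\lambda_{ij}\le2\log(2m)$. Lemma 6 and $mk\epsilon\le1$ now give
$$\Phi\le1+\Big(\frac\Phi2+1\Big)+2\log(2m)+2.$$
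Thus $\Phi\le12+4\log m\le16\log m$. ◀

Define $\pi_i=\sum_j\rho_jy_{ij}$, which is positive. The following corollary lists the bounds needed for rounding.

▶ **Corollary 8.** *The fractional solution satisfies:*

*(a) $y_{ij}\le x_j^{(i)}$ for all $i$ and $j$;*

*(b) $\sum_jc_jx_j^{(k)}\le\Gamma$ and $\sum_i\pi_i\le\Gamma$;*

*(c) $\sum_iy_{ij}\le\Gamma t_j$ and $\sum_iy_{ij}/x_j^{(i)}\le\Gamma t_j$ for all $j$.*

**Proof.** Part (a) holds because the updated allowance is at least $y_{ij}$. Since $b_j\ge1$, request $R_i$ increases $b_j$ by at least $y_{ij}/(2t_j)$. Therefore
$$y_{ij}/t_j\le x_j^{(i)}-x_j^{(i-1)}.\tag{2}$$
This gives $\sum_i\pi_i\le\sum_jc_jx_j^{(k)}\le2\Phi\le\Gamma$, which is (b).

From (b) and $c_j\ge1/m$, we get $x_j^{(k)}\le m\Gamma$, and the final $b_j$ is at most $1+m\Gamma$. Since $\ln(1+\xi)\ge2\xi/3$ for $\xi\in[0,1/2]$, the update rule for $b_j$ gives
$$\sum_i\frac{y_{ij}}{t_j}\le3\ln b_j\le3\ln(1+m\Gamma).$$
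Moreover, by (2),
$$\sum_i\frac{y_{ij}}{t_jx_j^{(i)}}\le\sum_i\frac{x_j^{(i)}-x_j^{(i-1)}}{x_j^{(i)}}\le\ln\frac{x_j^{(k)}}{x_j^{(0)}}\le\ln(m^2\Gamma).$$
Both bounds are at most $\Gamma$, because $\ln m\le\Gamma/32$ and, as $\Gamma\ge32$, also $\ln(1+\Gamma)\le\Gamma/8$. ◀

## 4 Analysis of Online Randomized Rounding

The prefixes enter the analysis through one property.

▶ **Lemma 9.** *Let facility $j$ provide $u$. If $j$ is cheap and $j\notin Q_u$, then $Q_u$ has total capacity at least $1/(n\rho_j)$. If $j\notin Q_u^+$, then $Q_u^+$ has total capacity at least $sn^2/\rho_j$.*

**Proof.** In either case the prefix is not its entire list, so it reaches its required cost. Each of its members $j'$ precedes $j$, and hence $t_{j'}=c_{j'}/\rho_{j'}\ge c_{j'}/\rho_j$. ◀

**Congestion.** The next three lemmas hold for every choice of thresholds. In them, all quantities for $R_i$ refer to the mode in which $R_i$ is assigned. We first bound the load caused by missed resources.

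▶ **Lemma 10.** *We have $\sum_i\sum_{u\in M_i}1/K_{iu}\le3\Gamma/n$. In particular, step 3 is well defined, and $\sum_ig_{ij}\le3\Gamma t_j/n$ for every $j$.*

**Proof.** By the test in step 2, the requests assigned in normal mode contribute at most $1/n$.

Consider $u\in M_i$ in fallback mode. Every light facility $j$ that provides $u$ is closed, so it lies outside $Q_u^+$. By Lemma 9, $1/K_{iu}\le\rho_j/(sn^2)$. We multiply by $y_{ij}$, sum over these facilities, and use (1) to obtain
$$\frac1{2sK_{iu}}\le\frac{\pi_i}{sn^2}.$$
Since $|M_i|\le n$, Corollary 8(b) bounds the contribution of fallback mode by $2\Gamma/n$. ◀

We use the following guarantee of the greedy algorithm [10]: on a ground set of $\ell$ elements, the weight of its cover is at most $H_\ell$ times the weight of any fractional cover.

▶ **Lemma 11.** *Both covers in step 5 exist, and $\sum_{j\in T_i}w_j\le\sum_jw_jv_{ij}$.*

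**Proof.** The vector $z_i+g_i$ is supported on open facilities. It fractionally covers the light resources: $g_i$ covers the missed ones by the definition of $K_{iu}$, and $z_i$ covers the others. So the first cover has weight at most $H_n\sum_jw_j(z_{ij}+g_{ij})$.

It remains to bound the weight of the second cover by $\gamma_i\sum_jw_jy_{ij}$. In the efficient version, a firm resource receives less than $1/2$ from light facilities. The restriction of $2y_i$ to firm facilities therefore fractionally covers the firm resources, and the greedy guarantee applies.

In the exhaustive version, there is a distribution over covers of $R_i$ that uses facility $j$ with probability $y_{ij}$. Draw $\gamma_i/2$ independent covers from it, and keep only their firm facilities. One draw fails to cover a firm resource $u$ only if it contains a light facility providing $u$. This has probability less than $1/(2s)$. Hence all firm resources are covered with probability at least $1-|R_i|(2s)^{-\gamma_i/2}\ge1/2$. The expected weight kept is at most $(\gamma_i/2)\sum_jw_jy_{ij}$, and conditioning on success at most doubles this bound. So a cover of the required weight exists. ◀

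The congestion bound follows by an exponential potential argument, as in [2].

▶ **Lemma 12.** *Every facility has congestion at most $\log m+2(\gamma+7)\Gamma$, where $\gamma=\max_i\gamma_i$.*

**Proof.** Step 4 decreases $\sum_j\psi_j$ by exactly $\sum_jw_jv_{ij}$, and step 6 increases it by $\sum_{j\in T_i}w_j$. By Lemma 11, the sum is at most $m$ after every request. If facility $j$ serves $N_j$ requests, it follows that
$$2^{N_j/t_j}\le\Big(1+\frac1{t_j}\Big)^{N_j}\le m\prod_i\Big(1+\frac{v_{ij}}{t_j}\Big)\le m\exp\Big(\sum_i\frac{v_{ij}}{t_j}\Big).$$
Corollary 8(c), Lemma 10 and $H_n\le\min(L,n)$ give
$$\sum_i\frac{v_{ij}}{t_j}\le\gamma\Gamma+H_n\Big(\frac{4\Gamma}L+\frac{3\Gamma}n\Big)\le(\gamma+7)\Gamma.$$
Taking logarithms completes the proof. ◀

**Cost.** We must bound the probability of switching modes. To do so, consider the run in which steps 1 and 2 are executed for all $k$ requests and the switch is suppressed. The real algorithm switches exactly when this run ends with $D>1/n$. Lemmas 13–15 refer to this run. In it, the division of facilities and resources into firm and light does not depend on the thresholds.

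▶ **Lemma 13.** *For every $i$ and $u\in R_i$, we have $\mathbb P[u\in M_i]\le n^{-8}$.*

**Proof.** We may assume that $u$ is light. Let $Z$ be the sum of $y_{ij}/x_j^{(i)}$ over the light facilities that provide $u$ and are selected at time $i$. By Corollary 8(a), $Z$ is a sum of independent variables in $[0,1]$. By (1), its mean $\mu$ is at least $sL/(2s)=L/2$. The resource is missed only if $Z<L/4\le\mu/2$. By the Chernoff bound [18], this has probability at most $e^{-\mu/8}\le e^{-L/16}\le n^{-8}$. ◀

For a resource $u$ and a number $\tau>0$, let $J(u,\tau)$ be the set of expensive facilities that provide $u$ and have unit price at most $\tau$. Let $\mathcal E$ be the event that, for all $i$, $u$ and $\tau$,
$$\sum_{j\in J(u,\tau)}x_j^{(i)}\ge\frac1{4s}\quad\Longrightarrow\quad\text{some }j\in J(u,\tau)\text{ is selected at time }i.$$
This event concerns every request, but its probability can be bounded without reference to $k$.

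▶ **Lemma 14.** *The event $\mathcal E$ fails with probability at most $9s\Gamma n^{-6}$.*

**Proof.** Let $X_i$ be the sum of $x_j^{(i)}$ over all expensive facilities. By Corollary 8(b), $X_i\le n\Gamma$. Group the times $i$ by the value of $\lfloor8sX_i\rfloor$, and call the first time in each group a *checkpoint*. There are at most $8sn\Gamma+1\le9sn\Gamma$ checkpoints.

Fix a checkpoint $i_0$ and a resource $u$. The sets $J(u,\tau)$ are nested. Let $J_0$ be the smallest of them with $\sum_{j\in J_0}x_j^{(i_0)}\ge1/(8s)$, if there is one. The probability that no member of $J_0$ is selected at time $i_0$ is at most
$$\prod_{j\in J_0}\exp\big(-sLx_j^{(i_0)}\big)\le e^{-L/8}\le n^{-8}.$$
By a union bound over $i_0$ and $u$, with probability at least $1-9s\Gamma n^{-6}$, every such $J_0$ has a member selected at its checkpoint.

Suppose this happens, and let $\sum_{j\in J(u,\tau)}x_j^{(i)}\ge1/(4s)$. Let $i_0\le i$ be the checkpoint of the group of $i$. All coordinates are non-decreasing and $X_i-X_{i_0}<1/(8s)$, so $\sum_{j\in J(u,\tau)}x_j^{(i_0)}\ge1/(8s)$. Thus $J_0$ exists and is contained in $J(u,\tau)$. Its selected member is still selected at time $i$, so $\mathcal E$ holds. ◀

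We can now relate the open capacity for a resource to the fractional cost of the current request. The proof begins with a filtering step in the style of Lin and Vitter [16].

▶ **Lemma 15.** *If $\mathcal E$ holds, then $1/K_{iu}\le4sn\pi_i$ for every $i$ and every light $u\in R_i$.*

**Proof.** Let $\tau=4s\pi_i$. By the definition of $\pi_i$, the values $y_{ij}$ of the facilities with $\rho_j>\tau$ sum to at most $1/(4s)$. Let $G$ be the set of light facilities that provide $u$ and have $\rho_j\le\tau$. By (1), $\sum_{j\in G}y_{ij}\ge1/(4s)$.

Suppose that $G$ contains a cheap facility. Being light, this facility is not in $Q_u$, so Lemma 9 gives $K_{iu}\ge1/(n\tau)$.

Otherwise $G\subseteq J(u,\tau)$. By Corollary 8(a) and $\mathcal E$, some $j\in J(u,\tau)$ is open. Its capacity is $c_j/\rho_j\ge1/(n\tau)$, so again $K_{iu}\ge1/(n\tau)$. ◀

▶ **Lemma 16.** *The expected scaled cost of the open facilities is at most $2+sL\Gamma+18\Gamma$.*

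**Proof.** The short prefixes cost at most 2. A facility is opened in step 1 with probability at most $sLx_j^{(k)}$, so these facilities have expected cost at most $sL\Gamma$.

For the long prefixes, let $D'=4sn\sum_i\pi_i|M_i|$ in the run without a switch. Lemma 13 and Corollary 8(b) give $\mathbb E[D']\le4s\Gamma n^{-6}$. By Lemma 15, $D\le D'$ whenever $\mathcal E$ holds. By Lemma 14 and Markov's inequality, the probability of a switch is at most
$$9s\Gamma n^{-6}+4s\Gamma n^{-5}\le9s\Gamma n^{-5},$$
where we used $n\ge2$. A switch costs at most $2sn^3$. Its expected cost is therefore at most $18s^2\Gamma n^{-2}\le18\Gamma$. ◀

**Proof of Theorems 1 and 3.** Lemma 16 gives $\alpha=O(s\log m\log n)$. Lemma 12 bounds the congestion by $O(\gamma\log m)$ in every run. Here $\gamma=O(\log r)$ in the efficient version, and $\gamma=O(1+\log r/\log(2s))$ in the exhaustive version. No step uses $k$ or $r$.

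It remains to check the running time of the efficient version. The numbers $a_j$ and $b_j$ are multiples of $\epsilon$ and are at most $1+m\Gamma$. So each LP, and a pair of basic optimal primal and dual solutions, has size polynomial in the offline input. After $i$ requests, $\psi_j$ is a product of at most $2i$ rationals of such size. Hence all steps take time polynomial in the length of the input seen so far. ◀

## 5 Lower Bounds

Apart from the problem parameters, the notation in this section is independent of the previous ones. Each construction fixes an offline input and a distribution over request sequences. A lower bound in expectation over this distribution also holds for some fixed sequence.

Both constructions use a complete binary tree of height $h$. Each leaf owns $M$ *tree facilities* of capacity $t$. A tree facility is *below* a node if its leaf is a descendant of that node. The adversary chooses a uniformly random path $v_0,\dots,v_h$ from the root to a leaf, and issues requests in phases $d=0,\dots,h-1$. The requests of phase $d$ depend on the path only through $v_d$.

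Let $\bar v_{d+1}$ be the sibling of $v_{d+1}$. The subtrees rooted at $\bar v_1,\dots,\bar v_h$ are disjoint, and the one rooted at $\bar v_{d+1}$ has $2^{h-d-1}$ leaves. Let $Y_d$ be the number of assignments that the algorithm makes in phase $d$ to tree facilities below $v_d$. The next lemma is the halving argument of [6].

▶ **Lemma 17.** *The expected maximum congestion is at least $\sum_{d=0}^{h-1}\mathbb E[Y_d]/(Mt\,2^{h-d})$.*

**Proof.** Conditioned on $v_d$ and on the run up to the end of phase $d$, the leaf $v_h$ is uniform among the $2^{h-d}$ leaves below $v_d$. So its facilities receive $\mathbb E[Y_d]/2^{h-d}$ assignments from this phase in expectation. The stated sum is therefore their expected average congestion. ◀

**Polynomial-Time Algorithms.** We use the hardness of set cover [19, 11] in the following form. There is a constant $\kappa>0$ for which this problem is NP-hard: given subsets $A_0,\dots,A_{N-1}$ of an $N$-element set and an integer $K\le N$, distinguish between

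- *yes-instances*, which have a cover with at most $K$ sets, and
- *no-instances*, in which every cover has at least $\kappa K\log N$ sets.

Repeating sets and elements makes their numbers equal, and lets us assume that $N$ is a large power of two.

**Proof of Theorem 2.** Let $h=\log N$, $M=N$ and $\Delta=\kappa\log N$. The facilities are the pairs $(w,j)$, where $w$ is a leaf and $j\in\mathbb Z_N$. For each internal node $v$ and each $\sigma\in\mathbb Z_N$, we create a separate copy $R(v,\sigma)$ of the ground set. Within $R(v,\sigma)$, facility $(w,j)$ provides the copy of $A_{j+\sigma}$ if $w$ is below $v$, and nothing otherwise. The requests will be sets $R(v,\sigma)$, so $m=N^2$, $n=(N-1)N^2$ and $r=N$.

Call a run *revealing* if it serves some request $R(v,\sigma)$ with fewer than $\Delta K$ facilities below $v$. Such a run exhibits a cover with fewer than $\Delta K$ sets. Consider a yes-instance with a cover $I\subseteq\mathbb Z_N$ of size at most $K$. In each of the two cases below, let $\eta$ be the probability that the run is revealing.

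*Congestion.* Let all costs and $\mathbf C$ be 0, and let $t=K$. In phase $d$, the adversary issues $2^{h-d-1}$ copies of $R(v_d,\sigma)$ for every $\sigma$. An offline solution matches these copies to the leaves $w$ below $\bar v_{d+1}$, and serves each by the facilities $(w,j)$ with $j+\sigma\in I$. As $\sigma$ varies, each of these facilities is used $|I|\le K$ times, so the promise holds.

In a run that is not revealing, $Y_d\ge N2^{h-d-1}\Delta K$ for all $d$. By Lemma 17, $\beta\ge(1-\eta)h\Delta/2$.

*Cost (following [14]).* Let all costs be 1, and let $t=h$ and $\mathbf C=K$. Phase $d$ consists of the single request $R(v_d,0)$. The facilities $(v_h,j)$ with $j\in I$ serve all requests, so the promise holds.

Conditioned on the run through phase $d$, each facility counted by $Y_d$ is below $\bar v_{d+1}$ with probability $1/2$. These subtrees are disjoint, so the expected cost is at least $\frac12\sum_d\mathbb E[Y_d]$. In a run that is not revealing, $Y_d\ge\Delta K$ for all $d$. Hence $\alpha\ge(1-\eta)h\Delta/2$.

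In either case, a ratio of at most $h\Delta/4=\frac\kappa4\log^2N$ forces $\eta\ge1/2$. Given a polynomial-time algorithm with such a ratio, we simulate it up to its time bound, and accept if it exhibits a cover with fewer than $\Delta K$ sets. This accepts yes-instances with probability at least $1/2$ and never accepts no-instances. Thus NP = RP. ◀

**Algorithms with Unlimited Running Time.** Given $N$ and $\alpha$ as in Theorem 4, set
$$\ell=\Big\lceil\frac{2\log N}{\log\alpha}\Big\rceil,\qquad h=\lceil\log N\rceil,\qquad T=\lfloor2^\ell/h\rfloor,$$
and choose a prime $q$ with $256\alpha\ell^3\le q\le1024\alpha\ell^3$. For large $N$, we have $2\sqrt{\log N}\le\ell\le\alpha$. It follows that
$$\alpha\le2^{\ell/2},\qquad2^{\ell-1}\le hT\le2^\ell,\qquad q^\ell=N^{\Theta(1)}.\tag{3}$$

Let $\mathbb F$ be the field with $q$ elements. Let $\mathcal D$ contain one nonzero vector from each line through the origin of $\mathbb F^\ell$, so that $q^{\ell-1}\le|\mathcal D|\le q^\ell$. For a fixed point $z$, the *punctured lines* $\{z+\tau\xi:\tau\ne0\}$ with $\xi\in\mathcal D$ are disjoint. Let $\mathcal G$ be the additive group of univariate polynomials over $\mathbb F$ with degree at most $\ell$ and constant term 0.

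We set $\mathbf C=q^\ell$ and use two kinds of facilities.

- For each leaf $w$ and each $\phi\in\mathcal G$, there is a tree facility $(w,\phi)$ with cost 0 and capacity $t=T|\mathcal D|$. Thus $M=q^\ell$.
- For each $p\in\mathbb F^\ell$ and $a\in\mathbb F$, there is a *point facility* $(p,a)$ with cost 1. Its capacity is the length of the request sequence defined below.

A *request type* is a tuple $(v,z,b,\xi,\sigma)$, where $v$ is an internal node, $z\in\{0,1\}^\ell$, $b\in\mathbb F$, $\xi\in\mathcal D$ and $\sigma\in\mathcal G$. Each type has its own resources $(\tau,W)$, one for each $\tau\in\mathbb F\setminus\{0\}$ and $W\in\mathbb F^\ell$. A request of this type asks for all of them. The resource $(\tau,W)$ is provided by exactly these facilities:

- the point facilities $(z+\tau\xi,a)$ such that $a$ is an entry of $W$;
- the tree facilities $(w,\phi)$ below $v$ such that $b+\phi(\tau)+\sigma(\tau)$ is not an entry of $W$.

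By (3), $m,n,r=N^{\Theta(1)}$.

Independently of the path, the adversary chooses a multilinear polynomial $f:\mathbb F^\ell\to\mathbb F$ whose values on $\{0,1\}^\ell$ are independent and uniform. Each phase has $T$ *rounds*, and each of the $hT$ rounds has its own fixed point $z\in\{0,1\}^\ell$. In the round of $z$ in phase $d$, the adversary issues $2^{h-d-1}$ requests of type $(v_d,z,f(z),\xi,\sigma)$ for every $\xi\in\mathcal D$ and $\sigma\in\mathcal G$. We first verify the promise.

▶ **Lemma 18.** *Every such sequence has a solution of cost $\mathbf C$ and congestion at most 1.*

**Proof.** Open all tree facilities and the point facilities $(p,f(p))$. Consider the requests of type $(v_d,z,f(z),\xi,\sigma)$, and write $f(z+\tau\xi)=f(z)+\phi^*(\tau)$ with $\phi^*\in\mathcal G$. Match these requests to the leaves $w$ below $\bar v_{d+1}$. Serve each by $(w,\phi^*-\sigma)$ and the open point facilities.

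If $f(z+\tau\xi)$ is an entry of $W$, a point facility provides $(\tau,W)$. Otherwise, the tree facility does. Each tree facility is used in at most one phase, and there once for each pair $(z,\xi)$. It is therefore used at most $T|\mathcal D|$ times. ◀

Fix an online algorithm with cost ratio $\alpha$. There are $hT|\mathcal D|$ pairs $(z,\xi)$ consisting of the point of a round and a direction. Call a pair in phase $d$ *thrifty* if one of its requests is served with at most $\ell$ tree facilities below $v_d$.

▶ **Lemma 19.** *For large $N$, the expected fraction of thrifty pairs is at most $1/2$.*

**Proof.** Let $A=(q-1)/(2\ell)$, so that $A\ge q/(4\ell)\ge\ell$. For a pair $(z,\xi)$, a *match* of a univariate polynomial $\chi$ is an open point facility $(z+\tau\xi,\chi(\tau))$ with $\tau\ne0$.

Suppose that the pair is thrifty, and take a request that shows this. List the polynomials $f(z)+\phi+\sigma$ for the tree facilities $(w,\phi)$ below $v_d$ that serve it. Pad the list to exactly $\ell$ polynomials $\chi_1,\dots,\chi_\ell$ by adding copies of the constant $f(z)$. For $\tau\ne0$, none of the tree facilities serving the request provides the resource $(\tau,(\chi_1(\tau),\dots,\chi_\ell(\tau)))$. An open point facility must provide it, and this facility is a match of a listed polynomial. So at the end of the round, some polynomial with degree at most $\ell$ and constant term $f(z)$ has at least $(q-1)/\ell=2A$ matches.

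For any pair, let $\mathcal L$ be the set of polynomials of degree at most $\ell$ that have at least $A$ matches at the *start* of its round. Let $J=\lfloor A/\ell\rfloor\ge A/(2\ell)$. By the previous paragraph, every thrifty pair falls into one of three categories:

1. At least $A$ point facilities on its punctured line are opened during its round.
2. $|\mathcal L|\ge J$.
3. $|\mathcal L|<J$, and some member of $\mathcal L$ has constant term $f(z)$.

Let $X$ be the total number of point facilities opened, so $\mathbb E[X]\le\alpha q^\ell$. A point facility is opened in at most one round, and lies on at most one punctured line of that round. So the first category contains at most $X/A$ pairs. By (3), their expected fraction is at most
$$\frac{\alpha q^\ell}{A\,2^{\ell-1}q^{\ell-1}}\le8\ell\,2^{-\ell/2}.$$

Two distinct polynomials of degree at most $\ell$ share at most $\ell$ matches. So the punctured line of a pair in the second category carries at least
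$$JA-\binom J2\ell\ge\frac{JA}2\ge\frac{A^2}{4\ell}$$
open point facilities. Each round therefore has at most $4\ell X/A^2$ such pairs. Their expected fraction is at most $4\ell\alpha q/A^2\le64\alpha\ell^3/q\le1/4$.

Finally, $f(z)$ is uniform and independent of the run before its round, and that run determines $\mathcal L$. So a pair is in the third category with probability at most $J/q\le1/(2\ell^2)$. For large $N$, the three bounds sum to at most $1/2$. ◀

**Proof of Theorem 4.** A pair in phase $d$ has $q^\ell2^{h-d-1}$ requests. If it is not thrifty, it contributes at least $\ell q^\ell2^{h-d-1}$ to $Y_d$, and hence at least $\ell/(2T|\mathcal D|)$ to $Y_d/(Mt\,2^{h-d})$. By Lemma 19, the expected number of such pairs over all phases is at least $hT|\mathcal D|/2$. Lemma 17 gives
$$\beta\ge\frac{h\ell}4\ge\frac{\log^2N}{2\log\alpha}.\qquad◀$$

## 6 Conclusion and Future Work

Given the cost bound $\mathbf C$, neither objective of the Cover-SetReq problem needs to depend on the number of requests. For polynomially related $m,n,r$, the ratios in Theorem 1 are the best possible in polynomial time unless NP = RP. Two questions remain open. Our cost analysis uses the independence of the requests from the thresholds, and we do not know whether a deterministic algorithm can match Theorem 1. We also do not know whether the trade-off in Theorem 3 remains tight when $\alpha$ is much larger than $2^{\sqrt{\log N}}$.

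## A The cost bound must be given

It is suggested in [7] that $\mathbf C$ can be guessed by doubling. Doubling controls the cost, but congestion accumulates over the guesses. The following example shows that no method avoids this, which is why we treat $\mathbf C$ as part of the input.

▶ **Lemma 20.** *Let $\alpha\ge1$. Suppose that an algorithm is not given $\mathbf C$, and has expected cost at most $\alpha$ times the optimum on every feasible instance with $m$ facilities. Then on some such instance, its expected maximum congestion is at least $(m-1)/2$.*

**Proof.** Let $B=4\alpha$, and let all capacities be 1. Facility 0 is free and provides every resource. For $1\le j<m$, facility $j$ costs $B^j$ and provides only the resource $u_j$. The requests are $\{u_1\},\dots,\{u_{m-1}\}$, in this order.

The first $j$ requests can be served at cost at most $2B^{j-1}$, by using facility 0 for the last of them. The sequence could end there, so the algorithm has opened facility $j$ by step $j$ with probability at most $2\alpha/B=1/2$. Hence each request is assigned to facility 0 with probability at least $1/2$. ◀
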